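# NEWTON'S METHOD FOR EXPONENTIALLY TRANSFORMED LINEAR AND STRONGLY CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete minimax problem can be smoothed by the Lagrangian $k^{-1}\sum u_i\exp(kf_i(x))$. We ask how the number of Newton steps needed to minimize this function, to a fixed relative accuracy, depends on $k$.

For affine $f_i$ whose maximum has compact level sets, a simple interruption of the line search gives a bound independent of $k$, the multipliers, the constant terms, and the starting point. The bound depends on the gradients and may be exponential in the dimension. With exact line search the worst-case order is $\ln k$.

For strongly convex analytic $f_i$ with a nondegenerate solution, the worst-case order with exact line search is $k/\ln k$. It is attained by ten quadratic functions of four variables. The interruption lowers it to $O(k^{1-\gamma})$, where $\gamma>0$ depends on the problem and the starting point.

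**Key words.** minimax problem, monotone transformation, Newton's method, line search, minimal sets

**AMS subject classifications.** 90C47, 49M15, 90C60

**1. Introduction.** Polyak [14] replaces the minimization of $F(x)=\max\{f_i(x)\mid i=\overline{1,m}\}$ by that of the smooth functions

$$A(x,u,k)=k^{-1}\sum_{i=1}^m u_i\exp(kf_i(x)),$$

to which Newton's method applies. For equal $u_i$ this is a multiple of Motzkin's function, whose minimizer solves the minimax problem to within $k^{-1}\ln m$. The multiplier method of [14] is started from this minimizer, with $k$ large.

A large $k$ makes $A$ ill-conditioned. This is the reason given in [14, §4] for turning to the dual problem, and the reason why later methods raise $k$ gradually [13]. Newton's method, however, is affine invariant, so the condition number does not tell us its cost. Our goal is to find how many Newton steps a large $k$ really requires.

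For affine $f_i$, the theory of quasi-self-concordant functions [1] gives bounds of order $k$ for trust-region and regularized Newton methods [6], [10], and of order $k^{2/3}$ after acceleration [4], [6], both up to logarithms. Interior-point methods, which work with a barrier function in a larger space, reach the order $\ln k$ [3]. For strongly convex $f_i$, the estimate of [16] for Newton's method with exact line search yields $O(k^2\ln k)$. Whether steps longer than one provably improve the global rate is listed there as an open problem.

It turns out that in the linear problem the dependence on $k$ can be removed without changing the Newton direction. It suffices to stop the line search when the functions whose weights were negligible have acquired half of the total weight (Theorem 1). Exact line search is worse, since its sharp order is $\ln k$ (Theorems 1 and 2). If the step lengths are bounded, the number of steps grows at least linearly in $k$. The proof of Theorem 1 rests on a signed version of the minimal sets of [14, §2].

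For strongly convex analytic problems with a nondegenerate solution the answer is different. The sharp order for exact line search is $k/\ln k$, and the interruption saves a power of $k$ (Theorems 3 and 4).

Bounds that depend only on the matrix of a problem are known for specially constructed algorithms, notably for linear programming [17] and for matrix scaling [12]. The idea of crossing quickly the intervals between finitely many critical parameter values comes from [17]. Those algorithms, like the methods of [3], are polynomial in the dimension, whereas our bound is not. What is new in Theorem 1 is that the ordinary Newton direction for $A$ suffices. Our examples are in the tradition of the zigzagging examples of [5], [9].

Throughout we count Newton steps in exact arithmetic. The work of the one-dimensional searches is not counted.

**2. Newton's method for the transformed problem.** We consider the problem

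$$F^*=F(x^*)=\min\{F(x)\mid x\in R^n\}\tag{1}$$

under the assumption

$$\text{the sets }\{x:F(x)\le c\}\text{ are compact.}\tag{2}$$

The $f_i$ will be either all affine or all smooth and strongly convex. Let $k>0$, $\sum u_i=1$, and $u_0=\min u_i>0$. In both cases $A''_{xx}$ is positive definite, and $A(\cdot,u,k)$ has a unique minimizer $\hat x$. Set

$$l(x)=\ln(kA(x,u,k)),\qquad G(x)=l(x)-l(\hat x),\qquad w_i(x)=u_i\exp(kf_i(x)-l(x)).$$

The function $l$ is convex. The weights $w_i$ sum to one, and $\hat w=w(\hat x)$ is the updated multiplier of [14]. Clearly

$$kF(x)+\ln u_0\le l(x)\le kF(x).\tag{3}$$

In particular, $G(x)\le1$ implies $F(x)-F^*\le k^{-1}(1-\ln u_0)$.

At a point $x$ let $h=-(A''_{xx})^{-1}A'_x$ be the Newton direction, and put

$$H=\sum w_if_i'',\qquad \Delta_i=k(f_i',h),\qquad r_i=1+\Delta_i,\qquad \rho=\sum w_ir_i=1+(A'_x,h)/A.$$

The Newton equation reads

$$Hh+\sum w_ir_if_i'=0.\tag{4}$$

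Multiplying it by $kh$, we obtain

$$\rho=\sum w_ir_i^2+k(Hh,h),\qquad 1-\rho=-\sum w_i\Delta_i=\sum w_i\Delta_i^2+k(Hh,h).\tag{5}$$

Hence $0\le\rho\le1$, and $\rho=1$ only at $\hat x$. The value $\rho=0$ is excluded by (2) in the affine case and by $H>0$ in the other. Equation (4) also shows that

$$\rho=\min_{g\in R^n}\Big\{\sum w_i\big(1+k(f_i',g)\big)^2+k(Hg,g)\Big\}.\tag{6}$$

Minimizing over the multiples of one vector $g\ne0$ gives

$$1-\rho\ge\frac{\big(k\sum w_i(f_i',g)\big)^2}{k^2\sum w_i(f_i',g)^2+k(Hg,g)}.\tag{7}$$

Finally, (4) can be rewritten as

$$Hh+k\sum_{i<j}w_iw_j(f_i'-f_j',h)(f_i'-f_j')=-\rho\sum w_if_i',\tag{8}$$

that is, $l''h=-\rho\,l'$. Thus $A$ and its logarithm have the same Newton ray.

We study the iteration $x^{s+1}=x^s+t_sh^s$ with two rules for the step from a point $x\ne\hat x$.

*Exact rule.* The step is the minimizer $t^*$ of $A(x+th,u,k)$.

*Interrupted rule.* Let

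$$J=J(x)=\{i:\ w_i(x)<\sqrt\rho/(4m)\}.$$

The step is the first $t\in(0,t^*]$ at which $\sum_{i\in J}w_i(x+th)=\frac12$. If there is no such $t$, it is $t^*$.

For $0<\varepsilon\le1$, let $N_{\rm ex}(\varepsilon)$ and $N_{\rm int}(\varepsilon)$ denote the least $s$ with $G(x^s)\le\varepsilon$ under the two rules.

**3. Lemmas.** In this section we estimate a single step from a point $x\ne\hat x$. Let $B\ge1$, $K\ge0$, and $T\ge1$ satisfy

$$|\Delta_i|\le B,\qquad (f_i''(x+th)h,h)\le K(Hh,h),\qquad 0\le t\le T,\quad i=\overline{1,m}.$$

In the affine case we take $K=0$, $T=\infty$. Put $y_i(t)=k(f_i(x+th)-f_i(x))$, so that $l(x+th)-l(x)=\ln\sum w_i\exp y_i(t)$. By convexity and (5),

$$\Delta_i\le y_i'(t)\le\Delta_i+Kt\min(\rho,1-\rho),\qquad 0\le t\le T.\tag{9}$$

LEMMA 1. *Under either rule the step decreases $l$ by at least $(1-\rho)/(8(B+K))$.*

*Proof.* Let $0\le t\le\bar t=1/(4(B+K))$. Then $|y_i(t)|\le\frac14$, so no weight grows by more than the factor $e^{1/2}<2$. The initial weight of $J$ is less than $\frac14$, so there is no interruption on $[0,\bar t]$. The step therefore decreases $l$ at least as much as the step $\bar t$. From (5), (9), and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, we get

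$$l(x+\bar th)-l(x)\le(1-\rho)\big(-\bar t+\bar t^{\,2}+K\bar t^{\,2}/2\big)\le-(1-\rho)\bar t/2.\qquad\square$$

LEMMA 2. *If $(1+K)\rho^{1/4}\le\frac12$ and $\ln\rho^{-1}\le4T$, then the exact step decreases $l$ by at least $(8B)^{-1}\ln\rho^{-1}$.*

*Proof.* Take $t=(4B)^{-1}\ln\rho^{-1}$. Then $t\le\min(T,\rho^{-1/4})$ and $\exp|tr_i|\le\rho^{-1/2}$. Using (5), (9), and $e^z\le1+z+\frac12z^2e^{|z|}$ with $z=tr_i$, we find

$$l(x+th)-l(x)\le-t+t\rho+\tfrac12t^2\rho^{1/2}+\tfrac12Kt^2\rho\le-t\big(1-\rho-\tfrac12(1+K)\rho^{1/4}\big)\le-t/2.\qquad\square$$

The next lemma explains the purpose of the interruption. Some function from $J$ acquires a substantial weight, while the losses of the functions outside $J$ remain under control.

LEMMA 3. *Let $\eta=2\sqrt m\,\rho^{1/4}\le\frac14$, and let $K\rho t\le\eta$ for $t\le T$. Denote the interrupted step by $t^+$. Then for $0\le t\le\min(t^+,T)$*

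$$l(x+th)\le l(x)+\ln2-t/2,\tag{10}$$

$$w_i(x+th)\ge\tfrac12e^{-3\eta t}\,w_i(x),\qquad i\notin J.\tag{11}$$

*If $t^+\le T$, there is an index $j\in J$ such that*

$$w_j(x+t^+h)\ge(4mB)^{-1}.\tag{12}$$

*Proof.* For $i\notin J$ the inequality $w_ir_i^2\le\rho$ gives $|r_i|\le\eta$. Hence, by (9),

$$-1-\eta\le y_i'(t)\le-1+2\eta\le-\tfrac12,\qquad i\notin J.$$

Up to $t^+$ these indices carry at least half of the weight, so

$$\exp(l(x+th)-l(x))\le2\sum_{i\notin J}w_i(x)\exp y_i(t)\le2e^{-(1-2\eta)t}.$$

This gives (10). Together with $y_i(t)\ge-(1+\eta)t$ it gives (11).

Let $W$ be the weight of $J$ at $x+t^+h$. If the search was interrupted, $W=\frac12$. Otherwise $t^+=t^*$, and

$$0=\sum w_i(x+t^*h)\,y_i'(t^*)\le-\tfrac12(1-W)+(B+\tfrac14)W.$$

In both cases $W\ge(4B)^{-1}$, which proves (12). $\square$

**4. Linear problem.** Let $f_i(x)=(a_i,x)+b_i$, and let (2) hold. Then the $a_i$ span $R^n$, and the system $(a_i,g)=-1$, $i=\overline{1,m}$, has no solution.

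Suppose that the vectors $a_i$, $i\in I$, are linearly dependent, while every proper subfamily is independent. The relation $\sum_{i\in I}\lambda_ia_i=0$ is then unique up to a factor. We call $I$ a *signed minimal set* if the relation can be normalized by $\sum\lambda_i=1$. The minimal sets of [14] are those that consist of active indices and have all $\lambda_i>0$.

We need three constants, which depend only on $a_1,\dots,a_m$:

- $\nu$ is the number of signed minimal sets, so that $1\le\nu\le\binom m{n+1}$;
- $\sigma\ge1$ is the largest value of $\sum|\lambda_i|$ over these sets;
- $\chi\ge1$ is the largest $\ell_1$-norm of the coordinate vector of an $a_i$ in a basis chosen from $a_1,\dots,a_m$.

To each signed minimal set we attach the level $l_I=\sum_{i\in I}\lambda_i(kb_i+\ln u_i)$. Then for all $x$

$$l(x)-l_I=-\sum_{i\in I}\lambda_i\ln w_i(x).\tag{13}$$

Put $D(x)=\min_I|l(x)-l_I|$.

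LEMMA 4. *At every point $x$,*

$$|\Delta_i|\le\chi,\qquad \rho\le4m\chi^2e^{-D(x)/\sigma},\qquad 1-\rho\ge\frac{1-e^{-G(x)}}{4n\chi^2}.\tag{14}$$

*Proof.* By (6), $kh$ is the weighted least squares solution of the system $(a_i,g)=-1$. For a system of full column rank, such a solution lies in the convex hull of the solutions of the nonsingular square subsystems [2]. Each of these satisfies $|(a_i,g)|\le\chi$ for all $i$. This proves the first inequality.

By (13), the set $Q=\{i:w_i>e^{-D/\sigma}\}$ contains no signed minimal set. Extend a maximal independent subfamily of $\{a_i:i\in Q\}$ to a basis chosen from the $a_i$, and solve $(a_i,g)=-1$ on that basis. Every other $a_i$, $i\in Q$, is a combination of the subfamily with coefficients summing to one, since otherwise $Q$ would contain a signed minimal set. Thus $(a_i,g)=-1$ on all of $Q$, and $|1+(a_i,g)|\le2\chi$ elsewhere. Substituting $g/k$ in (6) gives the second inequality.

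For the third we use an argument familiar from separable convex minimization [8]. Let $x\ne\hat x$. Let $V\subset R^m$ be the subspace of vectors $((a_i,g))_{i=1}^m$, and put $\Gamma(v)=\sum w_i(1-e^{v_i})$. For $v_i=k(a_i,\hat x-x)$ we have $\Gamma(v)=1-e^{-G}$.

By [15], $v$ is a sum of at most $\dim V=n$ vectors of minimal support in $V$, whose nonzero components have the signs of the corresponding $v_i$. Since $e^{a+b}-1\ge(e^a-1)+(e^b-1)$ for $ab\ge0$, one of these vectors, say $z$, satisfies $\Gamma(z)\ge\Gamma(v)/n$.

By minimality of the support, the $a_i$ with $z_i=0$ span a hyperplane. A basis of it chosen from these vectors, together with any $a_j$ for which $z_j\ne0$, is a basis of $R^n$ in which $z_i/z_j$ is a coordinate of $a_i$. Hence $z$ is a positive multiple of a vector $\bar z$ whose nonzero components satisfy $1\le|\bar z_i|\le\chi$. Put

$$\psi(t)=\sum_{z_i\ne0}w_i\exp(t\bar z_i),\qquad p=-\psi'(0)>0,\qquad q=\psi''(0).$$

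By (7), $p^2/q\le1-\rho$. If $p\ge q/(2\chi)$, then $\Gamma(z)\le\psi(0)\le q\le4\chi^2p^2/q$. If $p<q/(2\chi)$, then $\psi''(t)\ge qe^{-\chi t}$ gives $\psi'(1/\chi)>0$. The minimum of $\psi$ is then attained on $[0,1/\chi]$, where $\psi''\ge q/e$, so $\Gamma(z)\le ep^2/(2q)$. In both cases $\Gamma(z)\le4\chi^2(1-\rho)$. $\square$

Set

$$\Lambda=64n\chi^3,\qquad R=8\sigma\big(m+\ln(48m\chi\sigma)\big),\qquad N_0(\varepsilon)=3\nu\Lambda R+\lceil\Lambda\ln\varepsilon^{-1}\rceil.$$

THEOREM 1. *Let the $f_i$ be affine and let (2) hold. Then for all $k>0$, all positive $u$, all $b_i$, and all starting points $x^0$ the following hold:*

(1) $N_{\rm int}(\varepsilon)\le N_0(\varepsilon)$.

(2) $N_{\rm ex}(\varepsilon)\le N_0(\varepsilon)+34\nu\sigma\chi\ln(1+G(x^0))$. *In particular, $N_{\rm ex}(\varepsilon)=O(\ln k)$ as $k\to\infty$ with the other data fixed.*

*Proof.* We apply §3 with $B=\chi$. By Lemmas 1 and 4, under either rule

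$$G(x^{s+1})\le G(x^s)-\Lambda^{-1}\min(1,G(x^s)).\tag{15}$$

Once $G\le1$, at most $\lceil\Lambda\ln\varepsilon^{-1}\rceil$ further steps are needed. It remains to count the iterates with $G>1$.

Call an iterate *near* if $D\le R$ and *far* otherwise. By (15), at most $\nu(2\Lambda R+1)$ iterates with $G>1$ are near. At a far iterate, (14) and the inequality $R\ge2\sigma\ln(64m^3\chi^2)$ give $\eta^4=16m^2\rho\le e^{-D/(2\sigma)}$. Hence

$$\eta\le e^{-D/(8\sigma)}\le e^{-R/(8\sigma)}\le(48\sigma)^{-1},\qquad \sqrt\rho\le e^{-D/(4\sigma)}.\tag{16}$$

The values of $l$ at distance more than $R$ from all the levels $l_I$ split into at most $2\nu$ intervals, on each of which $D$ is an affine function of $l$ with slope $\pm1$. Since $l(x^s)$ decreases, the iterates that belong to one such interval are consecutive.

(1) We show that each interval contains at most $m$ iterates. Suppose it contains $m+1$, and renumber them $x^0,\dots,x^m$. Write $D_p$, $\eta_p$ for the values at $x^p$. For $p<m$ put

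$$\delta_p=l(x^p)-l(x^{p+1})=|D_{p+1}-D_p|.$$

We claim that

$$\sum_{p<s}\eta_p\delta_p\le D_se^{-R/(8\sigma)}\le\frac{D_s}{48\sigma},\qquad s\le m.\tag{17}$$

If $D_p$ increases, this follows from (16) and $\sum_{p<s}\delta_p\le D_s$. If $D_p$ decreases, the sum is at most $\int_R^\infty e^{-z/(8\sigma)}dz=8\sigma e^{-R/(8\sigma)}$, and $8\sigma\le D_s$.

By (10), $t_p\le2\delta_p+2\ln2$. By (11) and (16), for $i\notin J(x^p)$ the step from $x^p$ increases $-\ln w_i$ by at most

$$\ln2+3\eta_pt_p\le1+6\eta_p\delta_p.$$

For $p=\overline{0,m}$ let $j_p\in J(x^p)$ be an index given by (12). We prove by induction on $s$ that $j_p\notin J(x^s)$ for $p<s\le m$. If this holds at the iterates strictly between $x^p$ and $x^s$, then (12), (17), and the definition of $R$ yield

$$-\ln w_{j_p}(x^s)\le\ln(4m\chi)+m+\frac{D_s}{8\sigma}\le\frac{D_s}{4\sigma}.$$

By (16), $w_{j_p}\ge\sqrt\rho$ at $x^s$, so $j_p\notin J(x^s)$.

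Thus $j_0,\dots,j_m$ are $m+1$ distinct indices, which is impossible. The number of iterates with $G>1$ is therefore at most $\nu(2\Lambda R+1+2m)\le3\nu\Lambda R$.

(2) By Lemma 2 and (16), an exact step from a far iterate decreases $l$ by at least $D/(16\sigma\chi)$. Within one interval, $D$ therefore changes monotonically, by a factor of at least $1+(16\sigma\chi)^{-1}$ at each step. Since $\rho=1$ at $\hat x$, (16) shows that $D(\hat x)\le R$. So $R<D\le R+G(x^0)$ at all far iterates, and each interval contains at most $1+17\sigma\chi\ln(1+G(x^0))$ of them. This proves the bound. Finally, $G(x^0)=O(k)$ by (3). $\square$

COROLLARY. *In the linear problem, each update of the multiplier method of [14] can be computed with $\ell_1$-error at most $\sqrt{2\varepsilon}$ in at most $N_0(\varepsilon)$ Newton steps, however large $k$ is and however small the positive multipliers have become.*

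Indeed, $\sum\hat w_ia_i=0$ gives $G(x)=\sum\hat w_i\ln(\hat w_i/w_i(x))$, and Pinsker's inequality applies.

*Remark 1.* Let $p$ and $q$ be positive probability vectors. The functions $f_{ij}=x_i+y_j-(p,x)-(q,y)-C_{ij}$, with $x_1=y_1=0$, satisfy (2). For equal multipliers, $\hat w$ is the entropically regularized transport plan with marginals $p,q$, cost $C$, and regularization $1/k$. Theorem 1 bounds the number of Newton steps in terms of $p$, $q$, and $\varepsilon$ alone.

*Remark 2.* By convexity, $l(x+th)\ge l(x)-t$. Any rule with $0\le t_s\le\bar t$ therefore needs at least $(G(x^0)-1)/\bar t$ steps, which is of order $k$ if $F(x^0)>F^*$.

The logarithm in Theorem 1(2) cannot be removed, and its coefficient cannot be bounded in terms of $m$ and $n$. The reason is that an exact step can make all the previously large weights negligible. In what follows $P(\xi_1,\xi_2,\xi_3)=(\xi_3,\xi_1,\xi_2)$.

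THEOREM 2. *For every $C>0$ there are nine linear functions on $R^3$ satisfying (2) such that, for equal $u_i$ and $x^0=(1,0,0)$, we have $N_{\rm ex}(1)\ge C\ln k$ for all large $k$.*

*Proof.* Fix $p\ge4$, and put $q=1-3/p$, $b_i=0$,

$$a_1=(p,0,p-4),\quad a_2=(p,0,p-2),\quad a_3=(p-1,-q^{-1},-p),\quad a_{i+3}=Pa_i,\ \ i=\overline{1,6}.$$

The vectors $a_1,a_4,a_7$ are independent, and their sum is a negative multiple of $a_3+a_6+a_9$. Hence (2) holds and $F^*=0$. The iteration commutes with $P$.

Let $\xi=kx$ satisfy $|\xi_2|\le2$ and $|\xi_3|\le1$, and let $\xi_1\to\infty$. Then $w_1$ and $w_2$ are bounded away from zero, $w_3$ is of exact order $e^{-\xi_1}$, and the other weights are $O(e^{-2\xi_1})$. The vector $g=p^{-1}(-1,q,0)$ satisfies $(a_i,g)=-1$ for $i\le3$. So $\rho=O(e^{-2\xi_1})$ by (6), and $r_i=O(e^{-\xi_1/2})$ for $i\le3$ by (5). Since $a_1,a_2,a_3$ are independent,

$$kh=g+O(e^{-\xi_1/2}).$$

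In the variables $\xi$, the Newton ray therefore passes through two points of the form $(\pm1,\ q\xi_1+O(1),\ \xi_3+o(1))$. At these points $w_4+w_5\to1$ and $w_5/w_4=e^{\pm2}$. Since $\Delta_4\to1/p$ and $\Delta_5\to-1/p$, the derivative of $l$ along the ray is negative at the first point and positive at the second. If $\xi_1$ exceeds a constant depending only on $p$, the next iterate is thus $P\xi^+$, where

$$\xi_1^+=q\xi_1+O(1),\qquad|\xi_2^+|\le2,\qquad|\xi_3^+|\le1.$$

Starting from $\xi=(k,0,0)$, this repeats at least $\ln k/\ln q^{-1}-O(1)$ times, and during these steps $G\ge p\xi_1-\ln9>1$. It remains to take $p$ large. $\square$

**5. Strongly convex problem.** We now assume that

$$\text{the }f_i\text{ are real analytic on }R^n\text{ and }(f_i''(x)g,g)\ge\mu\|g\|^2,\quad\mu>0.\tag{18}$$

Let $I^*$ be the set of indices active at $x^*$, and let $u^*$ be a Kuhn–Tucker multiplier. We use the nondegeneracy condition of [14]:

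$$\text{the vectors }(f_i'(x^*),-1),\ i\in I^*,\text{ are linearly independent, and }u_i^*>0,\ i\in I^*.\tag{19}$$

Fix $u>0$ and $x^0$. Below, $c$ and $C$ denote various positive constants independent of $k$.

The next lemma provides a substitute for the levels $l_I$. It is an inequality of Łojasiewicz type, and its proof follows the idea of [11]. For $F^*\le\tau\le F(x^0)+1$ put

$$\omega(\tau)=\inf\Big\{\Big(\big\|\sum\lambda_if_i'(x)\big\|^2+\sum\lambda_i^2(\tau-f_i(x))\Big)^{1/2}\ \Big|\ F(x)\le\tau,\ \sum\lambda_i=1\Big\},$$

where the $\lambda_i$ may have either sign.

LEMMA 5. *Under (18) there are a finite set $Z$ and a number $\alpha\in[\frac12,1)$ such that $\omega(\tau)\ge c\operatorname{dist}(\tau,Z)^\alpha$.*

*Proof.* Since $x$ ranges over a compact set, $\omega$ is globally subanalytic. We use three standard facts about this class [7]. A function of one variable is piecewise $C^1$ and monotone. On each side of a point $\tau_0$ it either vanishes identically or is asymptotic to a nonzero multiple of a power $|\tau-\tau_0|^\beta$. A family of nonempty sets admits a selection within the class.

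Let $Z$ consist of the endpoints of the segment, the discontinuities of $\omega$, and the boundary points of its zero set. It suffices to show that the inequality $\omega(\tau)<C|\tau-\tau_0|$ cannot hold on a one-sided neighborhood of a point $\tau_0\in Z$. For then $\omega$ is positive off $Z$, and all the exponents $\beta$ are less than one.

Suppose it holds. Select $x(\tau)$ and $\lambda(\tau)$ for which the expression under the infimum is less than $C|\tau-\tau_0|$, and put $v_i(\tau)=(\tau-f_i(x(\tau)))^{1/2}$. On a smaller neighborhood the components of $x$ and $v$ are $C^1$, monotone, and bounded, so their derivatives are integrable. Differentiate the identities $f_i(x)+v_i^2=\tau$ and sum them with the coefficients $\lambda_i$. This gives

$$1=\Big(\sum\lambda_if_i',\dot x\Big)+2\sum\lambda_iv_i\dot v_i\le C|\tau-\tau_0|\,\big(\|\dot x\|^2+4\|\dot v\|^2\big)^{1/2},$$

which contradicts integrability. $\square$

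THEOREM 3. *Let (18) and (19) hold, and let $u>0$ and $x^0$ be fixed. Then, as $k\to\infty$:*

(1) $N_{\rm ex}(1)=O(k/\ln k)$.

(2) $N_{\rm int}(1)=O(k^{1-\gamma})$ *for some $\gamma>0$ depending on the $f_i$ and $x^0$.*

*Proof.* Put $\tau(x)=k^{-1}(l(x)-\ln u_0)$. By (3), for large $k$ all the iterates and $\hat x$ satisfy $F(x)\le\tau(x)\le F(x^0)+1$, so they lie in a fixed compact set.

By (5), $\|h\|^2\le\rho/(\mu k)$, whence $|\Delta_i|\le C\sqrt{k\rho}$. Also $1=\rho-\sum w_i\Delta_i\le C\sqrt{k\rho}$. For large $k$ we may therefore apply §3 with

$$B=C\sqrt{k\rho}\ge1,\qquad K=C,\qquad T=k^{1/8}.$$

We first show that

$$1-\rho\ge c\quad\text{at every iterate with }G>1.\tag{20}$$

Let $g=x-\hat x$. The function $l/k$ is strongly convex with modulus $\mu$, so

$$k\|g\|^2\le2G/\mu,\qquad k\sum w_i(f_i',g)=(l'(x),g)\ge G.$$

By Taylor's formula,

$$k(f_i'(x),g)=k(f_i(x)-f_i(\hat x))+O(G)=\ln w_i-\ln\hat w_i+O(G).$$

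Since $w_i\ln^2w_i$ is bounded, (20) will follow from (7) once we know that $w_i\ln^2\hat w_i=O(G^2)$.

By (3), $\hat x\to x^*$. The equality $\sum\hat w_if_i'(\hat x)=0$ and (19) then give $\hat w\to u^*$, which settles the case $i\in I^*$. For $i\notin I^*$ we have $\ln\hat w_i=O(k)$. If $x$ lies in a small fixed neighborhood of $x^*$, then $w_i\le Ce^{-ck}$; otherwise $G\ge ck$. This proves (20).

Next, take $\lambda_i=w_ir_i/\rho$ in the definition of $\omega(\tau(x))$. By (4) and (5),

$$\big\|\sum\lambda_if_i'\big\|^2=\rho^{-2}\|Hh\|^2\le C/(k\rho).$$

Moreover, $k(\tau(x)-f_i(x))=\ln\big(u_i/(u_0w_i)\big)\le(u_0w_i)^{-1}$, so $\sum\lambda_i^2(\tau-f_i)\le C/(k\rho)$ as well. Writing $d=\operatorname{dist}(\tau(x),Z)$, we obtain from Lemma 5

$$\sqrt{k\rho}\;d^\alpha\le C.\tag{21}$$

From now on only iterates with $G>1$ are counted. By Lemma 1, (20), (21), and $\rho\le1$, each step decreases $\tau$ by at least $c\max(d^\alpha/k,\,k^{-3/2})$. Hence $O(1)$ iterates have $d\le k^{-3/2}$, and $O(1+k\delta^{1-\alpha})$ iterates have $\delta/2<d\le\delta$.

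Call an iterate *near* if $d^\alpha<k^{-1/9}$ and *far* otherwise. Summing over dyadic $\delta$, we see that under either rule the number of near iterates is $O(k^{1-\gamma})$, where $\gamma=(1-\alpha)/(9\alpha)\le\frac19$. At a far iterate, (21) gives $\rho\le k^{-3/4}$ for large $k$.

(1) Since $c/k\le\rho\le k^{-3/4}$ at far iterates, Lemma 2 applies there and shows that $\tau$ decreases by at least $cd^\alpha k^{-1}\ln k$. The same dyadic summation bounds the number of far iterates by $O(k/\ln k)$.

(2) At far iterates Lemma 3 applies, with $B\le Ck^{1/8}$ and $\eta T\to0$. All weights in $J$ are less than $k^{-3/8}$.

Suppose that $m+1$ consecutive far iterates all have steps $t^+\le T$. Each index supplied by (12) acquires a weight of at least $ck^{-1/8}$. By (11) and induction, it loses at most a factor $3$ in each of the remaining steps and stays outside $J$. As in Theorem 1, we obtain $m+1$ distinct indices, which is impossible.

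So one of these steps is longer than $T$, and by (10) it decreases $l$ by at least $T/2-\ln2$. The total decrease of $l$ is $O(k)$. Divide the iterates into blocks of length $m+1$. Then $O(k^{7/8})$ blocks consist of far iterates, and $O(k^{1-\gamma})$ blocks contain a near one. $\square$

The first estimate is attained even by functions that differ from affine ones only by the common term $\frac12\|x\|^2$. In the example below the iterates circle around a line on which nine functions coincide. The radius shrinks when one of the weights is much smaller than $1/k$ and grows when that weight is much larger. The radius is thereby trapped at the scale $k^{-1}\ln k$.

THEOREM 4. *There are ten quadratic functions on $R^4$ satisfying (18) and (19), and a point $x^0$ independent of $k$, such that for equal $u_i$ and all large $k$ the exact rule gives*

$$F(x^s)-F^*\ge45\qquad\text{for all }s\le k/(15\ln k).$$

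*In particular, $N_{\rm ex}(1)>k/(15\ln k)$.*

*Proof.* Write $x=(\xi,z)\in R^3\times R$, and put

$$a_1=(10,-5,0),\quad a_2=(10,-5,-20),\quad a_3=(8,-6,0),\quad a_{i+3}=Pa_i,\ \ i=\overline{1,6},$$

$$f_i=\tfrac12\|x\|^2+(a_i,\xi),\quad i=\overline{1,9},\qquad f_{10}=\tfrac12\|x\|^2+5-z.$$

Then $x^*=(0,0,0,1)$, $F^*=\frac92$, and $I^*=\{10\}$, so (19) holds. The iteration commutes with the map $(\xi,z)\mapsto(P\xi,z)$.

Let $\varkappa=k^{-1}\ln k$ and $\delta>0$. Call $x$ *admissible* if

$$\varkappa/6\le\xi_1\le\delta,\qquad|\xi_2|\le\xi_1/100,\qquad|\xi_3|\le1/k,\qquad10\le z\le12.$$

The symbols $o$ and $O$ refer to $\delta\to0$, $k\to\infty$, uniformly over admissible points. Note that $1/k=o(\xi_1)$.

At an admissible point $w_1$ and $w_2$ are bounded away from zero, and

$$w_3=w_1\exp(-k(2\xi_1+\xi_2))=o(1),\qquad w_i\le e^{-9k\xi_1}\le k^{-3/2},\quad i\ge4.$$

We compute $g=h/\rho$ from (8). Here $H$ is the identity, so $\|g\|\le\|\sum w_if_i'\|=O(1)$, and the terms with $j\ge4$ contribute $o(1)$. Put

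$$v=2g_1+g_2,\qquad \lambda=kw_3(w_1+w_2),\qquad y=\lambda v-20kw_2w_3g_3.$$

Then (8) gives $g_4=-z+o(1)$ and

$$(g_1,g_2)+y\,(2,1)=(-10,5)+o(1),\tag{22}$$

$$400kw_1w_2g_3-20kw_2w_3(v-20g_3)=O(1).\tag{23}$$

By (22), $y=O(1)$, so $kw_3v=O(1)+o(k|g_3|)$. Now (23) yields $g_3=O(1/k)$, and hence $y=\lambda v+o(1)$. Also $v+5y=-15+o(1)$ by (22). Therefore $y=-3\theta+o(1)$, where $\theta=5\lambda/(1+5\lambda)\in[0,1]$, and

$$g=(-10+6\theta,\ 5+3\theta,\ 0,\ -z)+o(1).$$

Consider the segment of the ray $x+tg$ on which the first coordinate runs from $1/k$ to $-1/k$. On it $t\le\xi_1/3$, the third coordinate is $o(\xi_1)$, and the second equals

$$\xi_2+(q(\theta)+o(1))\,\xi_1,\qquad q(\theta)=\frac{5+3\theta}{10-6\theta}\in[\tfrac12,2].$$

Hence the weights $\tilde w_i$ on this segment satisfy $\tilde w_4+\tilde w_5=1-o(1)$, and the derivative of $l/k$ along $g$ is

$$-z^2+50+30\theta+20\tilde w_5(10-6\theta)+o(1).$$

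At the first end $\tilde w_5/\tilde w_4=e^{-20}$, and the derivative is at most $-19+o(1)$. At the second end $\tilde w_5/\tilde w_4=e^{20}$, and it is at least $15+o(1)$. So the exact step ends on the segment.

If $\delta$ is small and $k$ is large, the next iterate is thus $(P\xi^+,z^+)$, where

$$|\xi_1^+/\xi_1-q(\theta)|\le0.02,\qquad|\xi_2^+|\le\xi_1^+/100,\qquad|\xi_3^+|\le1/k,\qquad z-5\xi_1\le z^+\le z.$$

If $\xi_1\le0.4\varkappa$, then $\lambda\ge ck^{0.19}$, so $\theta\to1$ and $\xi_1^+\ge\xi_1$. If $\xi_1\ge0.4\varkappa$, then $\xi_1^+\ge0.48\,\xi_1>\varkappa/6$. If $\xi_1\ge\varkappa$, then $\lambda\le k^{-0.99}$, so $\theta\to0$ and $\xi_1^+\le0.6\,\xi_1$. If $\xi_1\le\varkappa$, then $\xi_1^+\le3\varkappa$. Altogether,

$$\varkappa/6\le\xi_1^+\le\max(0.6\,\xi_1,\,3\varkappa).$$

Fix a sufficiently small $\delta\le0.08$, take $x^0=(\delta,0,0,12)$, and let $k$ be large. By induction, the iterates are admissible up to a power of $P$ as long as $z^s\ge10$, and

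$$z^s\ge12-5\sum_{p<s}\big(0.6^p\delta+3\varkappa\big)\ge11-15\varkappa s.$$

For $s\le(15\varkappa)^{-1}$ we therefore have $z^s\ge10$ and $F(x^s)\ge50$. The last assertion follows from (3). $\square$

*Remark 3.* Theorems 1–4 determine the worst-case order in $k$ for both rules in the linear problem, and for the exact rule under (18) and (19). We do not claim that the exponent in Theorem 3(2) is sharp. Nor do we know whether the factor $\nu$ in Theorem 1 can be replaced by a polynomial in $m$ and $n$.
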